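\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}

\title{Equivalent surrogates for simultaneous rank and zero-norm regularized problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the exact penalty mechanism of Liu, Bi and Pan yields an equivalent surrogate. Over any closed constraint set, exactness for all locally Lipschitz, level-bounded losses is equivalent to a pointwise error bound. With this criterion we settle the case they left open, in which the rank and the zero-norm of the same $n_1\times n_2$ matrix are penalized. Its Lipschitz surrogates are equivalent for all such losses if and only if $\min(n_1,n_2)\le3$. Equivalence is restored in every dimension by raising the singular values and the absolute entries to a small power. The critical power is $1/2$ when $\min(n_1,n_2)=4$, and it is $2^{-\Theta(n^2)}$ for $n\times n$ matrices. A power this small is needed even on an open set of least squares denoising problems.
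\end{abstract}

\section{Introduction}

This paper studies continuous reformulations of zero-norm and rank regularized problems, above all of
\begin{equation}\label{SP}
 \min_{X\in\Omega}\big\{f(X)+\rank(X)+\lambda\|X\|_0\big\},
\end{equation}
where $\Omega\subseteq\R^{n_1\times n_2}$ is closed, $n_1\le n_2$ and $\lambda>0$. Matrices that are both sparse and of low rank occur in sparse phase retrieval and sparse principal component analysis (see \cite{OJ}).

\medskip

Liu, Bi and Pan \cite{LBP} wrote several problems of this kind as mathematical programs with an equilibrium constraint (MPECs). From global exact penalties for these MPECs they derived Lipschitz surrogates, such as the capped $\ell_1$ and SCAD models, with the same global solutions as the original problem. Their theorems for regularized problems require $\Omega$ to be closed under the truncation of small entries or small singular values. The two truncations interfere when they act on one matrix, and the case of \eqref{SP} was left open in \cite[Remark 6.1]{LBP}.

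\medskip

For the rank alone, Qian, Pan and Liu \cite{QPL} later replaced the truncation hypothesis by a Lipschitz error bound, which they verified for many sets $\Omega$ (see also \cite{BP}). Li, Bian and Toh \cite{LBT} obtained equivalent relaxations for robust principal component analysis, where the two penalties act on different matrices. Chen, Sun and Zhang \cite{CSZ} proved a H\"older error bound with exponent $2^{-O(n^2)}$ for rank-constrained affine sets of $n\times n$ matrices, and left its tightness undecided. We know of no work that decides the question for \eqref{SP}.

\medskip

We first give a necessary and sufficient condition for exactness (Theorem \ref{criterion}). It covers the surrogates of \cite{LBP} and their variants in which singular values and absolute entries are raised to a power $p\in(0,1]$. The main contribution is the resulting answer for \eqref{SP}. Let $\Omega$ be the whole space, or any closed convex set with the origin in its interior. Let $p^*$ be the supremum of the powers that give equivalent surrogates for all locally Lipschitz, level-bounded $f$. Theorem \ref{main} shows that
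\[
 p^*=1\ \ (n_1\le3),\qquad p^*=\tfrac12\ \ (n_1=4),\qquad
 9^{-n_1n_2}\le p^*\le2^{-c_0n_1^2}\ \ (n_1\ge4),
\]
where $c_0>0$ is an absolute constant. Moreover, the Lipschitz surrogates are equivalent in every dimension if the solutions have rank at most two, and this fails for rank three.

\medskip

The bound $p^*\ge9^{-n_1n_2}$ follows the classical route from \L ojasiewicz inequalities to fractional penalties \cite{LPR}. Most of the work goes into the opposite bound. Large \L ojasiewicz exponents are classically produced by chains such as $x_{t+1}=x_t^2$ (see \cite{Ko}), and equations can be turned into incidences by the von Staudt construction behind Mn\"ev's theorem \cite{Mn}. That construction spends new rows and columns on each link, so it leaves room for only $O(n)$ links. We pack a chain of length $\Theta(n^2)$ into a bounded number of matrix equations by means of clock and shift matrices. We then apply a von Staudt construction with matrix coordinates, similar to that of K\"uhne, Pendavingh and Yashfe \cite{KPY}, adapted to keep track of individual zero entries.

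\bigskip
\noindent
{\bf Notations.} Matrix spaces carry the trace inner product, and $\|\cdot\|$ is always the Euclidean or Frobenius norm. The closed ball of radius $\eta$ about $x$ is $\mathbb{B}(x,\eta)$. The singular values of $X$ are $\sigma_1(X)\ge\cdots\ge\sigma_{n_1}(X)$, and $\sigma_{n_1+1}:=0$. For a set $T$ of positions, $\cL_T$ is the coordinate subspace of matrices that vanish outside $T$, and $\Pi_T$ is the orthogonal projection onto it.

\medskip

Let $\Phi$ be the family of continuous convex functions $\phi$ on $[0,1]$ with $\min\phi=0$, $\phi(1)=1$ and $\alpha:=\phi'_-(1)<\infty$. We fix an arbitrary $\phi\in\Phi$ and put
\[
 h(s):=\min_{0\le t\le1}\{\phi(t)+s(1-t)\}\quad{\rm for}\ s\ge0.
\]
This is the function $s-\psi^*(s)$ of \cite{LBP}. By Lemma \ref{hlemma} of Appendix A, it is strictly increasing on $[0,\alpha]$ and
\begin{equation}\label{hb}
 \min(1,s/\alpha)\le h(s)\le\min(1,s).
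\end{equation}

\section{Uniform partial calmness and error bounds}

Let $\Omega$ be a nonempty closed subset of a Euclidean space. Let $s_k$ be finitely many nonnegative continuous functions on that space, and let $\lambda_k>0$. Consider
\begin{equation}\label{P}
 v^*:=\min_{x\in\Omega}\{f(x)+R(x)\},\qquad R(x):=\textstyle\sum_k\lambda_k\,{\rm sgn}(s_k(x)).
\end{equation}
Every problem in \cite{LBP} has this form, with the $s_k$ being group norms, singular values or absolute entries; the regularization parameter $\nu$ used there is absorbed into $f$. We call $f:\Omega\to\R$ \emph{admissible} if it is locally Lipschitz relative to $\Omega$ and has bounded sublevel sets. Then \eqref{P} has a solution, because $R$ is lower semicontinuous. Solutions always mean global ones.

For $p\in(0,1]$, problem \eqref{P} is equivalent to the MPEC
\[
 \min_{x\in\Omega,\ 0\le w_k\le1}\Big\{f(x)+{\textstyle\sum_k}\lambda_k\phi(w_k):\ {\textstyle\sum_k}\lambda_k(1-w_k)s_k(x)^p=0\Big\}.
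\]
Penalizing the equality with weight $\varrho>0$ and minimizing over $w$ gives the surrogate
\begin{equation}\label{Pr}
 \min_{x\in\Omega}\{f(x)+R_{\varrho,p}(x)\},\qquad R_{\varrho,p}(x):=\textstyle\sum_k\lambda_kh\big(\varrho s_k(x)^p\big).
\end{equation}
For $p=1$ this is the Lipschitz surrogate of \cite{LBP}.

\begin{definition}
The exponent $p$ is exact for \eqref{P} if \eqref{P} and \eqref{Pr} have the same solution set for all sufficiently large $\varrho$.
\end{definition}

The next lemma is the counterpart of \cite[Proposition 2.1(a)]{LBP}. Its inequality is the uniform partial calmness of the MPEC.

\begin{lemma}\label{calm}
Suppose that \eqref{P} has a solution. Then $p$ is exact if and only if $f+R_{\bar\varrho,p}\ge v^*$ on $\Omega$ for some $\bar\varrho>0$. In that case the solution sets agree for every $\varrho>\bar\varrho$.
\end{lemma}
\begin{proof}
Assume the inequality and let $\varrho>\bar\varrho$. As $R_{\bar\varrho,p}\le R_{\varrho,p}\le R$, problem \eqref{Pr} has value $v^*$ and is solved by every solution of \eqref{P}. If $x$ solves \eqref{Pr}, then $R_{\bar\varrho,p}(x)=R_{\varrho,p}(x)$. By the strict monotonicity of $h$ on $[0,\alpha]$, each $k$ has $s_k(x)=0$ or $\bar\varrho s_k(x)^p\ge\alpha$. Hence $R_{\varrho,p}(x)=R(x)$, and $x$ solves \eqref{P}. Conversely, a fixed solution $\bar x$ of \eqref{P} has $R_{\varrho,p}(\bar x)=R(\bar x)$ for large $\varrho$. If it also solves \eqref{Pr}, the inequality follows.
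\end{proof}

Write $\cI(\bar x):=\{k: s_k(\bar x)=0\}$ and $\Omega_{\cI}:=\{x\in\Omega: s_k(x)=0\ {\rm for}\ k\in\cI\}$. Let $\bar x\in\Omega$, $\cI=\cI(\bar x)$ and $\lambda_0:=\min_k\lambda_k$. By continuity, every $x\in\Omega$ near $\bar x$ satisfies
\begin{equation}\label{gap}
 R(x)=R(\bar x)\ \ {\rm if}\ x\in\Omega_{\cI},\qquad R(x)\ge R(\bar x)+\lambda_0\ \ {\rm otherwise}.
\end{equation}
By \eqref{hb}, every $x$ satisfies
\begin{equation}\label{upper}
 R_{\varrho,p}(x)\le R(\bar x)+\varrho\textstyle\sum_{k\in\cI}\lambda_ks_k(x)^p.
\end{equation}

\begin{definition}
The error bound $({\rm EB}_p)$ holds at $\bar x\in\Omega$ if there is $\kappa>0$ such that, for $\cI=\cI(\bar x)$ and all $x\in\Omega$ near $\bar x$,
\begin{equation}\label{EB}
 \dist(x,\Omega_{\cI})\le\kappa\textstyle\sum_{k\in\cI}\lambda_ks_k(x)^p.
\end{equation}
\end{definition}

Clearly $({\rm EB}_p)$ implies $({\rm EB}_{p'})$ for $0<p'<p$.

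\begin{theorem}\label{criterion}
Let $p\in(0,1]$.
\begin{itemize}
\item[(a)] If $f$ is admissible and $({\rm EB}_p)$ holds at every solution of \eqref{P}, then $p$ is exact.
\item[(b)] The exponent $p$ is exact for every admissible $f$ if and only if $({\rm EB}_p)$ holds at every point of $\Omega$.
\item[(c)] Let $f$ be $L_f$-Lipschitz on $\Omega$ with $L_f>0$, and let \eqref{P} have a solution. Suppose that \eqref{EB} holds with one $\kappa$ for all $x\in\Omega$, all $\tau>0$ and $\cI=\{k:s_k(x)\le\tau\}$. Then $p$ is exact with threshold $\bar\varrho=\alpha\kappa L_f$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(a)} Otherwise Lemma \ref{calm} gives points $x^j\in\Omega$ with $f(x^j)+R_{j,p}(x^j)<v^*$ for $j=1,2,\ldots$. They are bounded, so along a subsequence $x^j\to\bar x\in\Omega$. Put $\cI=\cI(\bar x)$ and $\delta_j=\sum_{k\in\cI}\lambda_kh(js_k(x^j)^p)$. For large $j$,
\[
 f(x^j)+R(\bar x)+\delta_j=f(x^j)+R_{j,p}(x^j)<v^*\le f(\bar x)+R(\bar x).
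\]
Thus $\bar x$ solves \eqref{P} and $\delta_j\to0$. By \eqref{hb} and $({\rm EB}_p)$, eventually $\delta_j\ge\frac{j}{\alpha\kappa}\|x^j-y^j\|$, where $y^j$ is a point of $\Omega_{\cI}$ nearest to $x^j$. Note that $y^j\to\bar x$ and $R(y^j)\le R(\bar x)$. Once $j/(\alpha\kappa)$ exceeds a Lipschitz constant of $f$ near $\bar x$, we get the contradiction
\[
 v^*\le f(y^j)+R(\bar x)\le f(x^j)+\delta_j+R(\bar x)<v^*.
\]

\noindent{\bf(b)} Sufficiency follows from (a). For necessity, fix $\bar x\in\Omega$ and $\cI=\cI(\bar x)$. Choose $0<\eta\le\lambda_0/2$ such that \eqref{gap} holds on $\mathbb{B}(\bar x,2\eta)$. With $C=3+R(\bar x)/\eta$, the function
\[
 f(x):=C\max(0,\|x-\bar x\|-\eta)-\dist(x,\Omega_{\cI})
\]
is admissible and vanishes at $\bar x$. Outside the ball, $f\ge(C-2)\eta\ge R(\bar x)$. Inside it, $f\ge0$ on $\Omega_{\cI}$ and $f\ge-\lambda_0$ elsewhere. Hence $v^*=R(\bar x)$. For $x\in\Omega\cap\mathbb{B}(\bar x,\eta)$, Lemma \ref{calm} and \eqref{upper} now give \eqref{EB} with $\kappa=\bar\varrho$.

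\medskip
\noindent{\bf(c)} Given $x\in\Omega$, take $\tau=(\alpha/\bar\varrho)^{1/p}$ and a point $y\in\Omega_{\cI}$ nearest to $x$. By \eqref{hb}, $R_{\bar\varrho,p}(x)\ge R(y)+L_f\|x-y\|$. So $f(x)+R_{\bar\varrho,p}(x)\ge f(y)+R(y)\ge v^*$.
\end{proof}

\begin{remark}
For the rank function and $p=1$, the sufficiency of an error bound is due to \cite{QPL}. Truncation verifies the hypothesis of (c), which therefore yields the surrogates of \cite[Theorems 3.2, 4.2 and 5.2]{LBP}, without the factor $(1-t^*)/(1-t_0)\ge1$ in their thresholds. If $f$ is constant and $\Omega$ is compact, as in \cite[Theorems 4.1, 5.1 and 6.1]{LBP}, the first display in the proof of (a) is already a contradiction, and no error bound is needed.
\end{remark}

\section{Equivalent surrogates of simultaneous regularized problems}\label{sec3}

From now on we treat \eqref{SP}, and $\Omega$ is a closed convex set with $0\in{\rm int}\,\Omega$. The $s_k$ are the functions $\sigma_i(X)$ and $|X_{ij}|$, and $\lambda_0=\min(1,\lambda)$. To a matrix $\bar X$ we associate
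\[
 r:=\rank(\bar X),\qquad \cL:=\cL_{{\rm supp}(\bar X)},\qquad \Gamma:=\{X\in\cL:\rank(X)\le r\},
\]
so that $\Omega_{\cI(\bar X)}=\Gamma\cap\Omega$. Constants in $O(\cdot)$ may depend on $\bar X$ and $\Omega$.

\begin{lemma}\label{reduce}
Either of the following conditions implies $({\rm EB}_p)$ at $\bar X\in\Omega$:
\begin{itemize}
\item[(A)] $\dist(X,\Gamma)=O(\dist(X,\cL)^p)$ for all $X$ of rank $r$ near $\bar X$;
\item[(B)] $\dist(X,\Gamma)=O(\sigma_{r+1}(X)^p)$ for all $X\in\cL$ near $\bar X$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $X\in\Omega$ be near $\bar X$ and put $\delta=\sigma_{r+1}(X)+\dist(X,\cL)$. Both the best rank $r$ approximation of $X$ and the projection of $X$ onto $\cL$ lie within $O(\delta)$ of $X$. Since $\sigma_{r+1}$ and $\dist(\cdot,\cL)$ are Lipschitz, either condition gives $Y\in\Gamma$ with $\|X-Y\|=O(\delta^p)$. The gauge $\theta$ of $\Omega$ is Lipschitz and $\theta(X)\le1$. So the point $Y/\max(1,\theta(Y))\in\Gamma\cap\Omega$ is also within $O(\delta^p)$ of $X$. Finally, $\delta^p$ is at most a constant times the sum in \eqref{EB}.
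\end{proof}

Condition (A) is trivial for $r=0$. For $r\ge1$, fix $r$ independent rows of $\bar X$. Every $X$ of rank $r$ near $\bar X$ factors uniquely as
\begin{equation}\label{chart}
 X=UV,\qquad U\in\R^{n_1\times r},\ V\in\R^{r\times n_2},
\end{equation}
with the chosen rows of $U$ forming the identity. The factors have rank $r$, depend continuously on $X$, and have $r(n_1+n_2-r)$ free entries.

\subsection{Lipschitz surrogates}

\begin{theorem}\label{lip}
Condition $({\rm EB}_1)$ holds at $\bar X\in\Omega$ in each of the following cases:
\begin{itemize}
\item[(i)] $\rank(\bar X)\le2$;
\item[(ii)] for every nonzero column of $\bar X$, the nonzero rows of $\bar X$ that vanish in this column are linearly independent.
\end{itemize}
Hence $p=1$ is exact for \eqref{SP} if $f$ is admissible and every solution satisfies (i) or (ii). This is always so when $n_1\le3$.
\end{theorem}
\begin{proof}
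We verify (A). Let $u_i^{\mathbb T}$ be the rows of $U$ and $v_j$ the columns of $V$ in \eqref{chart}, and put $\delta=\dist(X,\cL)$. If row $i$ of $\bar X$ is zero, then $\|u_i^{\mathbb T}V\|\le\delta$, so $u_i=O(\delta)$, and we replace $u_i$ by $0$. We treat zero columns likewise. The remaining vectors stay away from $0$. Join a remaining row $i$ to a remaining column $j$ by an edge if $\bar X_{ij}=0$; then $|u_i^{\mathbb T}v_j|\le\delta$. It suffices to make these inner products vanish by moving the vectors by $O(\delta)$.

In case (ii), the vectors $u_i$ joined to a column $j$ are close to a fixed linearly independent family. Projecting $v_j$ onto their orthogonal complement therefore moves it by $O(\delta)$.

In case (i) there are no edges if $r=1$, so let $r=2$. Attach the line $\R u_i$ to row $i$ and the line $v_j^\perp$ to column $j$. Adjacent lines make an angle $O(\delta)$, and hence so do any two lines of a connected component. Choose one line in each component. Project the $u_i$ of that component onto the line, and its $v_j$ onto the orthogonal complement. This proves (A).

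Exactness follows from Theorem \ref{criterion}(a). If $n_1\le3$, a matrix either satisfies (i) or has independent rows and satisfies (ii).
\end{proof}

Condition (ii) holds in particular when the support of $\bar X$ is the product of a set of rows and a set of columns. The next theorem shows that the bounds on the rank and on $n_1$ cannot be raised, even for convex losses.

\begin{theorem}\label{four}
Let $3\le r<n_1$. There is a convex, Lipschitz and admissible $f$ such that \eqref{SP} has a solution of rank $r$ and no $p>1/2$ is exact.
\end{theorem}
\begin{proof}
Let $E$ be the $2\times2$ matrix of ones. For $0\le\varepsilon\le\beta$, pad the matrix
\[
 \begin{pmatrix}\beta E+\varepsilon I_2&\beta I_2&0\\0&\beta E+\varepsilon I_2&0\\0&0&\beta I_{r-3}\end{pmatrix}
\]
of order $r+1$ with zeros to get $X_\varepsilon\in\R^{n_1\times n_2}$. Choose $\beta>0$ so small that all $X_\varepsilon$ lie in $\Omega$, and put $\bar X=X_0$. The kernel and the range of $E$ meet only in $0$, so for $\varepsilon=0$ the displayed matrix has a one-dimensional kernel. Thus $\rank(\bar X)=r$, and $X_\varepsilon\in\cL$. The displayed matrix has determinant $O(\varepsilon^2)$, whence $\sigma_{r+1}(X_\varepsilon)=O(\varepsilon^2)$. In any $Y\in\Gamma$ one of the diagonal blocks is singular, whereas those of $X_\varepsilon$ have all singular values at least $\varepsilon$. Hence $\dist(X_\varepsilon,\Gamma)\ge\varepsilon$.

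Choose $0<\eta\le\min(\beta,\lambda_0)$ such that \eqref{gap} holds on $\mathbb{B}(\bar X,3\eta)$. With $C=1+R(\bar X)/\eta$, define
\[
 f(X):=\min_{0\le\varepsilon\le\eta}\big\{C\|X-X_\varepsilon\|-\varepsilon\big\}.
\]
This function is convex, Lipschitz and coercive. It is at least $-\lambda_0$ everywhere, nonnegative on $\Gamma$, and zero at $\bar X$. Since $\|X_\varepsilon-\bar X\|=2\varepsilon$, it is at least $(C-1)\eta=R(\bar X)$ outside the ball. So $\bar X$ solves \eqref{SP}. By \eqref{upper}, the surrogate objective at $X_\varepsilon$ is at most $v^*-\varepsilon+O(\varrho\varepsilon^{2p})$. For $p>1/2$ and any $\varrho$, this is below $v^*$ when $\varepsilon>0$ is small. Lemma \ref{calm} completes the proof.
\end{proof}

\begin{remark}
For \eqref{SP}, global Lipschitz continuity cannot replace level-boundedness. Let $\Omega=\R^{2\times2}$, $\lambda=3/4$ and $f(X)=4|X_{11}-1|+4|X_{22}-1|$. The objective is at least $4$ if a diagonal entry vanishes or the rank is one, so $v^*=7/2$, attained at $I$. Along $\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$ with $t\to\infty$, every surrogate objective tends to $13/4$.
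\end{remark}

\subsection{H\"older surrogates}

We use the following inequality of Kurdyka and Spodzieja \cite[Corollary 6]{KS}. If $F:\R^N\to\R^{N'}$ is a polynomial map of degree at most $d$ and $F(\bar z)=0$, then for some $C>0$ and all $z$ near $\bar z$,
\begin{equation}\label{KSineq}
 \dist(z,F^{-1}(0))^{d(6d-3)^{N-1}}\le C\|F(z)\|.
\end{equation}

\begin{theorem}\label{holder}
Let $f$ be admissible.
\begin{itemize}
\item[(a)] If $\bar r$ is the largest rank of a solution of \eqref{SP}, then every $p\le9^{-\bar r(n_1+n_2-\bar r)}$ is exact. In particular, every $p\le9^{-n_1n_2}$ is exact.
\item[(b)] If $n_1=4$, then every $p\le1/2$ is exact.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{criterion}(a), it suffices to prove $({\rm EB}_p)$ at a solution $\bar X$.

\medskip
\noindent{\bf(a)} Let $r\ge1$. In \eqref{chart}, the entries of $UV$ outside ${\rm supp}(\bar X)$ are polynomials of degree at most two in $N=r(n_1+n_2-r)\le\bar r(n_1+n_2-\bar r)$ variables. Their common zeros give points of $\Gamma$. Since $2\cdot9^{N-1}\le9^N$, inequality \eqref{KSineq} yields (A).

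\medskip
\noindent{\bf(b)} By Theorem \ref{lip} we may assume $r=3$, and we verify (B) with $p=1/2$. Let $\bar y$ be a unit vector with $\bar y^{\mathbb T}\bar X=0$, and let $T=\{i:\bar y_i=0\}$. If $|T|=3$, then $\bar X$ has a zero row and $\Gamma=\cL$. So let $|T|\le2$. Take $X\in\cL$ near $\bar X$ with $\delta=\sigma_4(X)>0$. There is a unit vector $y$ near $\bar y$ with $\|y^{\mathbb T}X\|=\delta$. Let $X_j$ be column $j$ of $X$, and let $S_j$ be the support of column $j$ of $\bar X$.

It suffices to find $z\ne0$ such that, for each $j$, either $z^{\mathbb T}X_j=0$, or $z^{\mathbb T}X_j/z_i=O(\sqrt\delta)$ for some $i\in S_j$ with $z_i\ne0$. Indeed, changing at most one entry of each column by $O(\sqrt\delta)$ then gives a matrix of $\cL$ annihilated by $z^{\mathbb T}$.

If $|y_i|\le\sqrt\delta$ for all $i\in T$, obtain $z$ from $y$ by setting these coordinates to zero. Then $z^{\mathbb T}X=O(\sqrt\delta)$, the columns with $S_j\subseteq T$ are annihilated, and $z_i$ stays away from zero for $i\notin T$.

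Otherwise $|y_{i_0}|>\sqrt\delta$ for some $i_0\in T$. If some $S_j$ equals $\{i_1\}$ with $i_1\in T\setminus\{i_0\}$, then $y_{i_1}=O(\delta)$, and we obtain $z$ by setting this coordinate to zero. If there is no such $S_j$, take $z=y$. Now $z^{\mathbb T}X=O(\delta)$, the columns with $S_j\subseteq T\setminus\{i_0\}$ are annihilated, and every other $S_j$ contains an index with $|z_i|\ge\sqrt\delta$.
\end{proof}

\section{Zero patterns with a high order of degeneracy}

This section constructs a matrix at which the error bound needs an exponent as small as $2^{-c_0n_1^2}$. We start with a system of cubic equations and re-encode it several times, preserving the following property. Complex spaces are regarded as real ones, and maps need only be defined near the base points.

\begin{definition}\label{deg}
Let $F$ be a smooth map with $F(\bar z)=0$. It is $\ell$-degenerate at $\bar z$ if there are a smooth real function $g(z)$ and a smooth map $\gamma(z,\varepsilon)$, with $\varepsilon\in\R$ near $0$, such that every zero $z$ of $F$ near $\bar z$ satisfies
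\[
 g(z)=0,\qquad\gamma(z,0)=z,\qquad F(\gamma(z,\varepsilon))=O(|\varepsilon|^\ell),
\]
and the derivative of $\varepsilon\mapsto g(\gamma(\bar z,\varepsilon))$ at $0$ is nonzero.
\end{definition}

\begin{lemma}\label{transfer}
Let $F$ be $\ell$-degenerate at $\bar z$, and let $\widetilde F$ be smooth with $\widetilde F(\bar y)=0$. Let $\pi(y)$ and $\iota(y,z)$ be smooth maps with $\pi(\bar y)=\bar z$. Suppose that, for all zeros $y$ of $\widetilde F$ near $\bar y$ and all $z$ near $\bar z$,
\[
 F(\pi(y))=0,\quad\iota(y,\pi(y))=y,\quad\pi(\iota(y,z))=z,\quad\widetilde F(\iota(y,z))=O(\|F(z)\|).
\]
Then $\widetilde F$ is $\ell$-degenerate at $\bar y$.
\end{lemma}
\begin{proof}
The function $g\circ\pi$ and the map $(y,\varepsilon)\mapsto\iota(y,\gamma(\pi(y),\varepsilon))$ satisfy Definition \ref{deg}.
\end{proof}

\subsection{A chain of cubic equations}

Fix an even integer $\mu\ge4$, and put
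\[
 m=3\mu+1,\qquad N=\mu^2-1,\qquad\ell=3(2^N-1)\ge2^{\mu^2}.
\]
Index the coordinates of $\mathbb{C}^m$ by $\mathbb{Z}/m$, and let $\omega$ be a primitive $m$th root of unity. The shift and clock matrices are given by $Se_j=e_{j+1}$ and $De_j=\omega^je_j$. The matrices $W_{(q,d)}:=S^qD^d$, with $q,d\in\mathbb{Z}/m$, form a basis of $\mathbb{C}^{m\times m}$. Since $DS=\omega SD$, the product $W_uW_v$ is an $m$th root of unity times $W_{u+v}$. Let $[Y]_u$ be the coefficient of $W_u$ in $Y$.

For $0\le t\le N+1$, write $t=q\mu+d$ with $0\le d<\mu$, and set $u(t)=(q,d)$. Split $\{1,\ldots,N\}$ into four classes: $\mathcal{C}_1$ for $d=0$, $\mathcal{C}_2$ for $d=\mu-1$, $\mathcal{C}_3$ for the other even $d$, and $\mathcal{C}_4$ for the other odd $d$. On $\mathcal{C}_k$ the parity $a_k\in\{0,1\}$ of $t$ is constant, and so is
\[
 b_k:=3u(t)-u(t+1)-2u(t-1).
\]
Indeed, $b_1=(2,1-2\mu)$, $b_2=(-1,\mu+1)$ and $b_3=b_4=(0,1)$. For $x=(x_0,\ldots,x_N)\in\mathbb{C}^{N+1}$ and $c\in\mathbb{C}^4$, define
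\begin{align*}
 Y_a(x)&:=\textstyle\sum_{0\le t\le N,\ t\equiv a\ ({\rm mod}\ 2)}x_tW_{u(t)}&&(a=0,1),\\
 E_t(x,c)&:=\big[Y_{a_k}(x)^3-c_kW_{b_k}Y_{1-a_k}(x)^3\big]_{3u(t)}&&(t\in\mathcal{C}_k).
\end{align*}

\begin{lemma}\label{cubic}
The map $(E_1,\ldots,E_N)$ is $\ell$-degenerate at $\bar x=(1,0,\ldots,0)$, $\bar c=(1,1,1,1)$.
\end{lemma}
\begin{proof}
Expand the two cubes in $E_t$ into terms $x_{v_1}x_{v_2}x_{v_3}$. An ordered triple $v$ of the appropriate parity contributes to the first cube when $\sum_iu(v_i)\equiv3u(t)$, and to the second when $\sum_iu(v_i)\equiv u(t+1)+2u(t-1)$, modulo $m$. All these vectors have coordinates in $[0,3\mu]$, so the congruences are equalities. Applying $(q,d)\mapsto q\mu+d$, we see that the triples of the two kinds satisfy, respectively,
\begin{align}
 v_i&\equiv t\pmod 2,& v_1+v_2+v_3&=3t;\label{kind1}\\
 v_i&\equiv t+1\pmod 2,& v_1+v_2+v_3&=3t-1.\label{kind2}
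\end{align}
The triple $(t,t,t)$ contributes $\zeta_tx_t^3$ with $|\zeta_t|=1$. By \eqref{kind1} and \eqref{kind2}, every other triple has an entry larger than $t$. Taking $t=N,N-1,\ldots,1$ in turn shows that the zero set is exactly $\{x_1=\cdots=x_N=0\}$. In particular $g:={\rm Re}\,x_1$ vanishes on it.

Now substitute $x_t=\varepsilon^{2^t-1}y_t$, so that a triple has order $\sum_i2^{v_i}-3$ in $\varepsilon$. Under \eqref{kind1}, strict convexity gives $\sum_i2^{v_i}>3\cdot2^t$ unless $v=(t,t,t)$. Under \eqref{kind2}, the same strict inequality holds if some entry is at least $t+3$, or if two entries equal $t+1$. The remaining triples are the three orderings of $(t+1,t-1,t-1)$, for which equality holds. They all contribute when $t<N$. So, for $t\in\mathcal{C}_k$ with $t<N$,
\begin{equation}\label{lead}
 E_t=\varepsilon^{3(2^t-1)}\big(\zeta_ty_t^3-c_k\beta_ty_{t+1}y_{t-1}^2+\varepsilon\,\xi_t(y,c,\varepsilon)\big),
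\end{equation}
where $\xi_t$ is a polynomial and $\beta_t$ is a sum of three $m$th roots of unity. Three complex numbers of modulus one add up to zero only if their ratios are primitive cube roots of unity. As $3\nmid m$, we have $\beta_t\ne0$.

Put $y_0=x_0$ and $y_1=1$, and set the $N-1$ brackets in \eqref{lead} equal to zero. At $(x_0,c,\varepsilon)=(1,\bar c,0)$ these equations determine nonzero values of $y_2,\ldots,y_N$ one after another. Their Jacobian in these variables is triangular there, with nonzero diagonal entries $-\beta_ty_{t-1}^2$. The implicit function theorem gives an analytic solution $y(x_0,c,\varepsilon)$. Let $\gamma((x,c),\varepsilon)$ be the point with coordinates $\varepsilon^{2^t-1}y_t(x_0,c,\varepsilon)$ and with the same $c$. At a zero $(x,c)$, this curve starts from $(x,c)$. Along it $g=\varepsilon$, $E_t=0$ for $t<N$, and $E_N=\zeta_Nx_N^3=O(|\varepsilon|^\ell)$.
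\end{proof}

\subsection{A bounded number of matrix equations}

An \emph{elementary system of length $J$} has real $m\times m$ unknowns $Z_a\in\cL_{T_a}$ for $2\le a\le J$, constants $Z_0=0$ and $Z_1=I$, and equations
\begin{equation}\label{elem}
 Z_aZ_b+Z_c-Z_d=0\qquad{\rm for}\ (a,b,c,d)\in\mathcal{E}\subseteq\{0,\ldots,J\}^4.
\end{equation}
Here the $T_a$ are prescribed sets of positions. We identify a system of equations with its residual map.

\begin{lemma}\label{matrix}
There is an absolute constant $J$ such that, for every $\mu$, some elementary system of length $J$ is $\ell$-degenerate at one of its zeros.
\end{lemma}
\begin{proof}
For $Q\subseteq\mathbb{Z}/m$, let $\mathcal{M}_Q$ keep the entries $(i,j)$ with $i-j\in Q$ and set the others to zero. Take complex $m\times m$ unknowns $y=(H,H',D',S',Y_0,Y_1,G_1,\ldots,G_4)$. For a product set $Q\times Q'$, abbreviate
\[
 \mathcal{P}_{Q\times Q'}(Y):=\mathcal{M}_Q\big(H\,\mathcal{M}_{Q'}(H'YH)\,H'\big).
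\]
The sets $A_a=\{u(t):0\le t\le N,\ t\equiv a\ ({\rm mod}\ 2)\}$, $B_k=\{3u(t):t\in\mathcal{C}_k\}$ and $\{b_k\}$ are all product sets. For $a=0,1$ and $k=1,\ldots,4$, impose
\begin{gather}
 HH'=I,\quad D'=\mathcal{M}_{\{0\}}(D'),\quad S'=\mathcal{M}_{\{1\}}(S'),\quad D'H=HS',\label{m1}\\
 Y_a=\mathcal{P}_{A_a}(Y_a),\qquad G_k=\mathcal{P}_{\{b_k\}}(G_k),\label{m2}\\
 \mathcal{P}_{B_k}\big(Y_{a_k}^3-G_kY_{1-a_k}^3\big)=0.\label{m3}
\end{gather}
The base point $\bar y$ has $H=\bar H:=(\omega^{ij})_{i,j}$, $H'=\bar H^{-1}$, $D'=D$, $S'=S$, $Y_a=Y_a(\bar x)$ and $G_k=W_{b_k}$. Note that $D\bar H=\bar HS$ and $S\bar H=\bar HD^{-1}$.

Suppose that $y$ is near $\bar y$ and satisfies \eqref{m1}. As $S'$ is a weighted cyclic shift, $(S')^m$ is a scalar matrix, and hence so is $(D')^m$. Thus $D'_{jj}/D'_{00}$ is an $m$th root of unity close to $\omega^j$, and $D'$ is a multiple of $D$. From $D'He_j=S'_{j+1,j}He_{j+1}$ it follows that $He_j$ is a multiple of $D^jHe_0$. Therefore $H=\Lambda\bar H\Lambda'$, where $\Lambda:=\Diag(He_0)$ and $\Lambda'$ are invertible diagonal matrices. Put $\widetilde W_u=\Lambda W_u\Lambda^{-1}$. Then $\widetilde W_{(q,d)}$ is supported on $i-j=q$, while
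\[
 H^{-1}\widetilde W_{(q,d)}H=(\Lambda')^{-1}D^{-q}S^d\Lambda'
\]
is supported on $i-j=d$. So $\mathcal{P}_A$ fixes $\widetilde W_u$ for $u\in A$ and annihilates it for $u\notin A$.

Define $\pi(y)=(x,c)$ by $x_t=[\Lambda^{-1}Y_{t\bmod2}\Lambda]_{u(t)}$ and $c_k=[\Lambda^{-1}G_k\Lambda]_{b_k}$. Let $\iota(y,(x,c))$ keep $H,H',D',S'$ and set $Y_a=\Lambda Y_a(x)\Lambda^{-1}$ and $G_k=c_k\widetilde W_{b_k}$. Both maps are smooth, since $\Lambda=\Diag(He_0)$ is defined for all $y$ near $\bar y$. If $y$ satisfies \eqref{m1}, then \eqref{m2} says exactly that $y=\iota(y,\pi(y))$. Moreover, $\iota(y,(x,c))$ then satisfies \eqref{m1} and \eqref{m2}, is mapped to $(x,c)$ by $\pi$, and has residual $\sum_{t\in\mathcal{C}_k}E_t(x,c)\widetilde W_{3u(t)}$ in \eqref{m3}. By Lemmas \ref{transfer} and \ref{cubic}, the system \eqref{m1}--\eqref{m3} is $\ell$-degenerate at $\bar y$.

Finally, split all matrices into real and imaginary parts. The system is then built from its unknowns and $I$ by sums, differences, products and maps $\Pi_T$, and the number of these operations does not depend on $\mu$. Introduce an unknown for the result of each operation. A product is recorded by $Z_aZ_b+Z_0=Z_d$. A sum, a difference or an equality is recorded by $Z_1Z_b+Z_c=Z_d$. The relation $Z_b=\Pi_T(Z_d)$ is recorded by the same equation, with $Z_b\in\cL_T$ and a further unknown $Z_c$ supported on the complement of $T$. Lemma \ref{transfer} applies again, with $\pi$ forgetting the new unknowns and $\iota$ computing them.
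\end{proof}

\subsection{From matrix equations to zero patterns}

A zero pattern can neither prescribe the value of an entry nor force two entries to be equal. The next lemma achieves both up to diagonal scalings. Put $J'=(J+1)(J+2)$.

\begin{lemma}\label{staudt}
There are coordinate subspaces $\mathcal{U}\subseteq\R^{J'm\times3m}$ and $\mathcal{V}\subseteq\R^{3m\times J'm}$, and a set $T$ of positions, such that the map $(U,V)\mapsto\Pi_T(UV)$ on $\mathcal{U}\times\mathcal{V}$ is $\ell$-degenerate at some zero $(\bar U,\bar V)$.
\end{lemma}
\begin{proof}
Take the system and its zero $\bar Z$ from Lemma \ref{matrix}. Let $T_0$ be empty and let $T_1$ be the diagonal. For $0\le a,b\le J$, form
\[
 L_{ab}=(Z_a\ \ {-I}\ \ Z_b),\quad K_a=({-I}\ \ 0\ \ Z_a),\quad
 P_{ab}=\begin{pmatrix}Z_a\\Z_b\\I\end{pmatrix},\quad Q_a=\begin{pmatrix}I\\Z_a\\0\end{pmatrix}.
\]
Let $U(Z)$ have the block rows $L_{ab},K_a$, let $V(Z)$ have the block columns $P_{ab},Q_a$, and put $(\bar U,\bar V)=(U(\bar Z),V(\bar Z))$. To obtain $\mathcal{U}$ and $\mathcal{V}$, let each occurrence of a $Z_a$ range independently over $\cL_{T_a}$, and each displayed $\pm I$ over the diagonal matrices. Let $T$ consist of the positions of the blocks
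\begin{equation}\label{inc}
 L_{10}P_{aa},\quad K_aP_{ab},\quad L_{0b}P_{ab},\quad L_{a0}P_{1a},\quad L_{ab}Q_a,\quad L_{ab}P_{0b}
\end{equation}
for all $a,b$, and of the blocks $L_{ac}P_{bd}$ for $(a,b,c,d)\in\mathcal{E}$. In $U(Z)V(Z)$ the blocks \eqref{inc} vanish identically, and $L_{ac}P_{bd}$ is the residual of \eqref{elem}.

Call a pair in $\mathcal{U}\times\mathcal{V}$ normalized if the displayed blocks $\pm I$ have exactly these values and all three blocks of $P_{11}$ equal $I$. Every pair near $(\bar U,\bar V)$ can be written, uniquely and smoothly, as
\[
 (U,V)=(A\widehat UB^{-1},\,B\widehat VC),
\]
where $(\widehat U,\widehat V)$ is normalized, $A,B,C$ are invertible diagonal matrices, and $C$ is the identity on the block column $P_{11}$. Indeed, that block column of $V$ determines $B$, and the displayed blocks then determine $C$ and $A$. Let $Z_a$ be the first block of $\widehat P_{aa}$, so that $Z_0=0$ and $Z_1=I$. Define $\pi(U,V)=Z$ and
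\[
 \iota\big((U,V),Z'\big)=\big(AU(Z')B^{-1},\,BV(Z')C\big).
\]
Then $\pi(\iota((U,V),Z'))=Z'$, and the residual at this point is $A\,\Pi_T(U(Z')V(Z'))\,C$.

Now let $\Pi_T(UV)=0$, so that $\Pi_T(\widehat U\widehat V)=0$. We claim that $(\widehat U,\widehat V)=(U(Z),V(Z))$. Reading down the following table, the vanishing of the products on the left forces the blocks on the right to have their values in $(U(Z),V(Z))$.
\[
\begin{array}{l|l}
 \text{vanishing products}&\text{blocks determined}\\\hline
 L_{10}P_{11}&L_{10}\\
 L_{10}P_{aa}&P_{aa}\\
 K_aP_{aa},\ L_{0b}P_{bb}&K_a,\ L_{0b}\\
 K_aP_{ab},\ L_{0b}P_{ab}&P_{ab}\\
 L_{a0}P_{1a}&L_{a0}\\
 L_{a0}Q_a&Q_a\\
 L_{ab}Q_a,\ L_{ab}P_{0b}&L_{ab}
\end{array}
\]
This proves the claim, and so $\iota((U,V),Z)=(U,V)$. The blocks $L_{ac}P_{bd}$ show that $Z$ solves \eqref{elem}. All the hypotheses of Lemma \ref{transfer} therefore hold.
\end{proof}

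It remains to express the factorization as a rank condition, and to ensure that every permitted entry is nonzero at the base point. Two Schur complements do this. Recall the notation $r,\cL,\Gamma$ of Section \ref{sec3}.

\begin{theorem}\label{pattern}
There is an absolute constant $n_0$ such that, with $c_0=n_0^{-2}$, the following holds for $n_2\ge n_1\ge n_0$. There are $\bar X\in\R^{n_1\times n_2}$ and a smooth map $F$ on a neighbourhood of $\bar X$ in $\cL$ such that, on this neighbourhood,
\[
 F(X)=0\iff X\in\Gamma,\qquad\sigma_{r+1}(X)\le\|F(X)\|,
\]
and $F$ is $\ell$-degenerate at $\bar X$ for some $\ell\ge2^{c_0n_1^2}$.
\end{theorem}
\begin{proof}
Take $\mathcal{U},\mathcal{V},T$ from Lemma \ref{staudt}, and put $n'=(J'+3)m$. Let $\mathcal{Y}\subseteq\R^{n'\times n'}$ and $\cL\subseteq\R^{2n'\times2n'}$ be the coordinate subspaces of the matrices
\[
 Y=\begin{pmatrix}\Delta&V\\U&Z\end{pmatrix}\qquad{\rm and}\qquad X=\begin{pmatrix}\Delta_1&\Delta_2\\X_1&X_2\end{pmatrix},
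\]
respectively. Here $\Delta,\Delta_1,\Delta_2$ are diagonal, $U\in\mathcal{U}$, $V\in\mathcal{V}$, $\Pi_T(Z)=0$, and $X_1,X_2\in\mathcal{Y}$. Let $\bar Y\in\mathcal{Y}$ have the blocks $I,\bar V,\bar U,\bar U\bar V$. Let all permitted entries of $\bar X_1\in\mathcal{Y}$ equal $1+\|\bar Y\|$, and let $\bar X$ have the blocks $I,I,\bar X_1,\bar X_1+\bar Y$. Then $\cL=\cL_{{\rm supp}(\bar X)}$, as the notation requires.

For $X\in\cL$ near $\bar X$, the Schur complement $Y=X_2-X_1\Delta_1^{-1}\Delta_2$ lies in $\mathcal{Y}$ and is near $\bar Y$. In terms of its blocks, set $F(X)=Z-U\Delta^{-1}V$. Then $\rank(X)=n'+3m+\rank(F(X))$. Hence $r=n'+3m$, and $F$ vanishes exactly on $\Gamma$. Subtracting $F(X)$ from the lower right corner of $X$ leaves a matrix of rank $r$, so $\sigma_{r+1}(X)\le\|F(X)\|$.

Put $\pi(X)=(U,\Delta^{-1}V)$. Let $\iota(X,(U',V'))$ change only $X_2$, in such a way that the Schur complement becomes
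\[
 \begin{pmatrix}\Delta&\Delta V'\\U'&U'V'-\Pi_T(U'V')\end{pmatrix}.
\]
At this point $\pi$ equals $(U',V')$ and $F$ equals $-\Pi_T(U'V')$. If $F(X)=0$, then $\Pi_T(U\Delta^{-1}V)=\Pi_T(Z)=0$ and $\iota(X,\pi(X))=X$. By Lemma \ref{transfer}, $F$ is $\ell$-degenerate at $\bar X$.

The order of $\bar X$ is $2n'\le C_0\mu$ with $C_0=8(J'+3)$. Let $n_0=4C_0$, take the largest even $\mu$ with $C_0\mu\le n_1$, and pad $\bar X$ with zero rows and columns. Then $\mu\ge4$ and $\mu\ge n_1/n_0$, so $\ell\ge2^{\mu^2}\ge2^{c_0n_1^2}$.
\end{proof}

\begin{corollary}\label{affine}
For this $\bar X$, a bound $\dist(X,\Gamma)=O(\sigma_{r+1}(X)^p)$ for $X\in\cL$ near $\bar X$ can hold only if $p\le2^{-c_0n_1^2}$.
\end{corollary}
\begin{proof}
Let $X_\varepsilon=\gamma(\bar X,\varepsilon)$. Since $g$ is Lipschitz and vanishes on $\Gamma$ near $\bar X$, the distance from $X_\varepsilon$ to $\Gamma$ is at least a positive multiple of $|\varepsilon|$. On the other hand, $\sigma_{r+1}(X_\varepsilon)=O(|\varepsilon|^\ell)$.
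\end{proof}

\begin{remark}
For rank-constrained affine sets of $n\times n$ matrices, \cite[Proposition 3.6]{CSZ} bounds the distance, on compact sets, by a multiple of the squared residual raised to the power $1/(4\cdot9^{n(2n-r)-1})$. By Corollary \ref{affine}, the logarithm of this exponent has the correct worst-case order, even when the affine equations only set entries to zero.
\end{remark}

\section{Application to low-rank and sparse denoising}

By Theorem \ref{criterion}(b), a failure of the error bound destroys exactness for some specially designed loss. Degeneracy destroys it for the least squares problem
\begin{equation}\label{den}
 \min_{X\in\Omega}\Big\{\frac{\nu}{2}\|X-M\|^2+\rank(X)+\lambda\|X\|_0\Big\},
\end{equation}
and the failure persists under perturbations of the data $M$.

\begin{theorem}\label{denoise}
Let $n_2\ge n_1\ge n_0$ and $\lambda>0$. There are $\nu>0$ and a nonempty open set of matrices $M\in\R^{n_1\times n_2}$ with the following property. For all $\phi\in\Phi$, $p>2^{-c_0n_1^2}$ and $\varrho>0$, the surrogate \eqref{Pr} of \eqref{den} has a strictly smaller optimal value than \eqref{den}. For large $\varrho$, no solution of \eqref{den} is even a local minimizer of the surrogate.
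\end{theorem}
\begin{proof}
Take $\bar X$ and $F$ from Theorem \ref{pattern}, with $g$ and $\gamma$ as in Definition \ref{deg}. After rescaling, we may assume that $\bar X\in{\rm int}\,\Omega$ and that the gradient $G\in\cL$ of $g$ at $\bar X$ has norm one. Choose $\eta>0$ such that the ball $\mathbb{B}=\mathbb{B}(\bar X,2\eta)$ lies in $\Omega$ and \eqref{gap} holds on it. Since $g$ vanishes on $\Gamma$ near $\bar X$, by Taylor's formula we may also assume that
\[
 |\langle G,X-\bar X\rangle|\le C\|X-\bar X\|^2\quad{\rm for}\ X\in\Gamma\cap\mathbb{B}.
\]
Choose $\nu$ with $\nu\eta^2/2>R(\bar X)+\lambda_0$. Then choose $\delta\in(0,\eta)$ with $\nu\delta^2/2<\lambda_0$ and $2C\delta<1$, and put $M_0=\bar X+\delta G$.

For $M$ near $M_0$, the objective of \eqref{den} is less than $R(\bar X)+\lambda_0$ at $\bar X$. It is at least this number outside $\mathbb{B}$ and on $\mathbb{B}\setminus\Gamma$. So the solutions are the points of the compact set $\Gamma\cap\mathbb{B}$ nearest to $M$. On that set,
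\[
 \|X-M_0\|^2-\|\bar X-M_0\|^2\ge(1-2C\delta)\|X-\bar X\|^2.
\]
Hence $\bar X$ is the only solution for $M_0$, and all solutions $X_M$ tend to $\bar X$ as $M\to M_0$. The derivative of the loss along $\gamma(X_M,\varepsilon)$ at $\varepsilon=0$ therefore satisfies
\[
 \nu\langle X_M-M,\partial_\varepsilon\gamma(X_M,0)\rangle\longrightarrow-\nu\delta\langle G,\partial_\varepsilon\gamma(\bar X,0)\rangle\ne0.
\]
So it is nonzero for every $M$ in an open neighbourhood of $M_0$ and every solution $X_M$.

For small $\varepsilon$ the curve lies in $\cL\cap\Omega$, and $\sigma_{r+1}=O(|\varepsilon|^\ell)$ along it. By \eqref{upper} and $p\ell>1$,
\[
 R_{\varrho,p}(\gamma(X_M,\varepsilon))\le R(X_M)+O(\varrho|\varepsilon|^{p\ell})=R(X_M)+o(|\varepsilon|).
\]
Thus the surrogate objective is below $v^*$ for all small $\varepsilon$ of a suitable sign. For large $\varrho$ it equals $v^*$ at every $X_M$, because the nonzero entries and singular values of these matrices stay away from zero. Both assertions follow.
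\end{proof}

We can now collect the answer to the question in \cite[Remark 6.1]{LBP}.

\begin{theorem}\label{main}
Let $\phi\in\Phi$ and $\lambda>0$, and let $\Omega\subseteq\R^{n_1\times n_2}$ be closed and convex with $0\in{\rm int}\,\Omega$. Let $p^*$ be the supremum of the $p\in(0,1]$ that are exact for \eqref{SP} for every admissible $f$.
\begin{itemize}
\item[(a)] The exponent $p=1$ is exact for every admissible $f$ if and only if $n_1\le3$.
\item[(b)] If $n_1=4$, then $p$ is exact for every admissible $f$ if and only if $p\le1/2$.
\item[(c)] If $n_1\ge4$, then $9^{-n_1n_2}\le p^*\le2^{-c_0n_1^2}$. In particular, $p^*=2^{-\Theta(n^2)}$ for $n\times n$ matrices.
\end{itemize}
The same statements hold if only convex admissible $f$ are considered.
\end{theorem}
\begin{proof}
The positive assertions are Theorems \ref{lip} and \ref{holder}. The negative ones in (a) and (b) follow from Theorem \ref{four}. That theorem also gives the upper bound in (c) for $n_1<n_0$, since then $2^{-c_0n_1^2}>1/2$. For $n_1\ge n_0$, apply Theorem \ref{denoise}. The losses in Theorems \ref{four} and \ref{denoise} are convex.
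\end{proof}

\section{Conclusion}

An error bound characterizes when the surrogates of \cite{LBP} and their H\"older variants are equivalent for all admissible losses. For the simultaneous rank and zero-norm regularized problem, we found the exact range of dimensions and ranks in which the Lipschitz surrogates always work. We also found the order of $\log(1/p^*)$ whenever $n_2=O(n_1)$. The constant $c_0$ is small and has not been optimized, and the two bounds in Theorem \ref{main}(c) do not match when $n_2/n_1$ is unbounded.

\bigskip
\noindent{\bf\large Appendix A}

\begin{alemma}\label{hlemma}
Let $\phi\in\Phi$. Then $h$ is strictly increasing on $[0,\alpha]$ and satisfies \eqref{hb}.
\end{alemma}
\begin{proof}
As a minimum of nondecreasing affine functions, $h$ is concave and nondecreasing, and $h(0)=0$. Taking $t=1$, or a minimizer of $\phi$, gives $h(s)\le\min(1,s)$. Moreover, $h(s)=1$ exactly when $\phi(t)\ge\phi(1)+s(t-1)$ on $[0,1]$, that is, when $s\ge\alpha$. So $\alpha>0$, and concavity gives $h(s)\ge s/\alpha$ on $[0,\alpha]$. If $h$ were constant on a subinterval of $[0,\alpha)$, concavity would give $h(\alpha)<1$, which is false.
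\end{proof}

\end{document}
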